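\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\R}{\mathsf{R}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\nR}{\nu_{\R}}
\newcommand{\nQ}{\nu_{\Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Vol}{Vol}

\title{Repeated reversals in spatial matching with a radius budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ameen and Yu~\cite{AY} compare bounded allocations of service radii in a random spatial matching market of dimension $k\ge2$. An allocation that majorizes another and activates a smaller fraction of the supply is better at small budgets and worse at large ones. We show that this reversal cannot be sharpened to a single threshold. Under the same hypotheses, in the large-market limit, the ranking can reverse any odd number of times, at budgets with prescribed ratios. The largest lead that can change hands $N$ times is a fraction $\Theta(1/N)$ of the demand. Positive radii within a factor $O(N^{2/k})$ of each other suffice for $N$ reversals, and this order is necessary when the active fraction of supply is sufficiently small. In that sparse regime we also find the sharp bound on the ratio of radii that guarantees a unique crossing; in the plane it lies between $2$ and $2.05$. Finally, a bounded allocation that activates a positive fraction, at most $1/12$, of the supply crosses the uniform allocation exactly once.
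\end{abstract}

{\small\tableofcontents}

\section{Introduction}

A platform that dispatches vehicles or drones must decide how far each of them may travel to reach a customer. When travel draws on a shared resource, such as charging capacity, these service radii compete for one budget. The platform can spread the budget over many supply nodes or give long reach to a few. The budget itself changes as the platform invests, so a comparison of two designs is most useful if it remains valid at other budgets.

Ameen and Yu~\cite{AY} show that such a comparison can reverse. They fix the shapes of two allocations, one more concentrated than the other, and multiply all radii by a common scale. At small scales the concentrated allocation is better, because it creates more compatible pairs. At large scales the other is better, because it lets more supply nodes take part. The two performance curves must therefore cross. Whether the crossing is unique is left open~\cite[Remark~1]{AY}.

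Uniqueness would give the platform a simple rule: concentrate below a critical budget, and spread above it. Without uniqueness, a design that has been overtaken may become preferable again after further investment. This leads to our question: \emph{How many times can the ranking of two radius allocations reverse as the budget grows?} We study it in the model of~\cite{AY}, in the limit of large markets.

Our first result shows that any odd number of reversals can occur, and that the ratios of the budgets at which they occur can be prescribed. A second construction shows that the reversals need not be slight. Two allocations can exchange the lead $N$ times, each time by a fraction of the demand of order $1/N$, and no larger order is possible.

Our second result relates the number of reversals to the \emph{spread} $\rho$, the ratio of the largest to the smallest positive radius in use. We construct pairs with order $\rho^{k/2}$ reversals and prove a matching upper bound when a sufficiently small fraction of the supply is active. For such sparse allocations in the plane, a spread of $2$ guarantees one crossing, whereas a spread of $2.05$ permits three.

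Our third result gives a threshold rule with no condition on the spread. It applies when one allocation is uniform and the other activates at most one twelfth of the supply.

\subsection{Related literature}

\paragraph{Allocating flexibility.}
The closest work is~\cite{AY}, which treats small and large scales separately and deduces that a crossing exists. If the budget constrains service volumes instead of radii, the uniformity principle of~\cite{ASY} favors the more uniform of two bounded, well-separated allocations at every fixed scale. In non-spatial markets, \cite{FMZ} identify parameter regimes that favor different divisions of a flexibility budget between the two sides. We are not aware of earlier bounds on the number of reversals for radius allocations.

\paragraph{Modes of mixtures.}
When competition for demand is ignored, our crossings are the critical points of a scale mixture of gamma densities. For unit-variance Gaussian mixtures with means in $[-A,A]$, \cite{DYPS} bound the number of modes by $O(A^2)$, and \cite{KK,PW} attain this order with small oscillations around a nearly flat mixture. We borrow that idea, along with the use of Gauss quadrature to approximate a mixture with exponentially small error~\cite{WV}. Our count of critical points uses Rolle's theorem and a Jackson-type kernel.

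\paragraph{Matching on random geometric graphs.}
Subadditive limit theorems for optimization on random geometric graphs are developed in~\cite{MP}. As in~\cite{ASY}, we compare allocations through the probability that one additional supply node enlarges the matching. We also use the Mecke equation and the formula for differentiating with respect to a Poisson intensity~\cite[Chapters~4 and~19]{LP}.

\subsection{Problem setup}

Fix $k\ge2$. The market has $n$ supply nodes and $n$ demand nodes, with independent uniform locations in $[0,1]^k$. A deterministic allocation $\R=(r_1,\ldots,r_n)$ joins supply $i$ to every demand within Euclidean distance $r_in^{-1/k}$. Let $\mu_n(\R)$ be the expected size of a maximum matching. Write $\kappa$ for the volume of the unit ball, and set
\[
 g(r):=1-e^{-\kappa r^k},\qquad \theta:=1-1/k .
\]

A \emph{profile} is a measure $\nu$ on $(0,\infty)$ with bounded support and mass $|\nu|\le1$. We call $|\nu|$ the active fraction. Uniformly bounded allocations $\R_n$ have profile $\nu$ if the empirical distribution of their entries converges weakly to $\nu+(1-|\nu|)\delta_0$. In that case the \emph{matching rate}
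\[
 \Phi_\nu(t):=\lim_{n\to\infty}\frac{\mu_n(t\R_n)}{n}
\]
exists for every scale $t>0$ (Lemma~\ref{lem:limit}). The budget per node at scale $t$ is $t\int r\dd\nu$.

A pair of profiles $(\nR,\nQ)$ is \emph{admissible} if $|\nR|<|\nQ|$ and
\begin{equation}\label{eq:convex}
 \int\psi\dd\nR\ge\int\psi\dd\nQ
 \quad\text{for every continuous convex $\psi$ on $[0,\infty)$ with $\psi(0)=0$.}
\end{equation}
Taking $\psi(r)=\pm r$ shows that the budgets agree. Admissibility is the limiting form of the hypotheses of~\cite[Theorem~1]{AY}. That theorem assumes that $\R_n$ and $\Q_n$ are uniformly bounded, that $\R_n$ majorizes $\Q_n$, and that for some $a>0$,
\[
 \limsup_{n\to\infty}\frac{\#\{i:r_{n,i}>0\}}n<\liminf_{n\to\infty}\frac{\#\{i:q_{n,i}\ge a\}}n .
\]
It concludes that $\mu_n(t\R_n)-\mu_n(t\Q_n)$ is eventually positive for each sufficiently small $t$, and eventually negative for each sufficiently large $t$. Such sequences have admissible profiles along a subsequence. Conversely, every admissible pair arises from such sequences: average the two quantile functions over the intervals $[(i-1)/n,i/n]$.

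Define the gap
\[
 \Delta(t):=\Phi_{\nR}(t)-\Phi_{\nQ}(t).
\]
A \emph{crossing} is a zero of $\Delta$ in $(0,\infty)$. By the theorem just quoted and continuity, every admissible pair has at least one. The pair \emph{reverses $N$ times} if there are scales $t_0<\cdots<t_N$ and a \emph{margin} $\eta>0$ with
\[
 (-1)^i\Delta(t_i)\ge\eta\qquad(0\le i\le N).
\]
This allows further reversals at other scales. It implies that the same alternation holds in every sufficiently large finite market. The \emph{spread} of the pair is the ratio of the supremum to the infimum of the support of $\nR+\nQ$. A \emph{thinning} is a pair $(p\nR,p\nQ)$ with $0<p\le1$; it is admissible and has the same spread.

\subsection{Main results}

Our first theorem describes what the hypotheses of~\cite{AY} allow at intermediate scales.

\begin{theorem}[Repeated reversals]\label{thm:repeat}
Fix $k\ge2$ and an odd integer $N\ge1$.
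\begin{enumerate}
\item For any $0<t_1<\cdots<t_N$, there is an admissible pair, using $N+3$ positive radii in total, whose crossings are exactly $t_1,\ldots,t_N$. Its gap changes sign at each of them.
\item Some finitely supported admissible pair reverses $N$ times with margin $\frac1{60(N+1)}$. No admissible pair reverses $N$ times with margin greater than $\frac1{N+1}$.
\end{enumerate}
\end{theorem}

\begin{remark}[A small example]\label{rmk:example}
Let $k=2$. Form six groups, each containing a fraction $p\le1/2500$ of the supply, and leave the other nodes inactive. Give the groups radii $(6,2,2,2,0,0)$ in one allocation and $(4,4,1,1,1,1)$ in the other. This pair is admissible and reverses three times; see Section~\ref{sec:tools}.
\end{remark}

Our second theorem concerns the spread that repeated reversals require. Let $E(z):=(e^z-1)/z$, and let $z_k>1$ solve $E(z_k)=k$. This is the service volume of the optimal activation radius in~\cite{AY}. For $\Lambda\ge1$, define
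\begin{equation}\label{eq:W}
 W(\Lambda):=\min_{\theta/\Lambda<z<z_k}
 \left\{\frac{E'(z)}{k-E(z)}+\frac1{z-\theta/\Lambda}\right\}.
\end{equation}
The function $W$ is positive, continuous and nonincreasing. Hence $\Lambda-1=W(\Lambda)$ has a unique solution $\Lambda_k>1$. Set $\rho_k:=\Lambda_k^{1/k}$.

\begin{theorem}[Spread and the number of reversals]\label{thm:spread}
Fix $k\ge2$.
\begin{enumerate}
\item For each $\alpha\in[0,1)$ there is a constant $C(k,\alpha)$ with the following property. For every odd $N$, some finitely supported admissible pair of spread at most $C(k,\alpha)N^{2/k}$ reverses $N$ times, at scales where both matching rates are within $e^{-N}$ of $\alpha$. When $\alpha=0$, every thinning of this pair also reverses $N$ times.
\item For each $\rho\ge1$ and $\beta\in(0,1)$ there is $p_0=p_0(k,\rho,\beta)>0$ with the following property. Every admissible pair of spread at most $\rho$ that satisfies
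\begin{equation}\label{eq:sparse}
 |\nR|\le\beta|\nQ|,\qquad|\nQ|\le p_0
\end{equation}
has at most $C(k)\rho^{k/2}$ crossings, where $C(k)$ depends only on $k$. If $\rho<\rho_k$, it has exactly one.
\item For each $\rho>\rho_k$, there is an admissible pair of spread at most $\rho$ all of whose thinnings reverse three times.
\end{enumerate}
In the plane, $2<\rho_2<2.05$.
\end{theorem}

\begin{remark}[Sharpness]
For sufficiently sparse allocations, parts (i) and (iii) show that neither the order $\rho^{k/2}$ nor the threshold $\rho_k$ in part (ii) can be improved. Part (i) also shows that many reversals can occur when most demand is served. The margins it provides are exponentially small in $N$, unlike those of Theorem~\ref{thm:repeat}(ii).
\end{remark}

The last theorem compares an allocation with the uniform allocation of the same budget.

\begin{theorem}[Single crossing]\label{thm:single}
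Fix $k\ge2$. Let $\nu$ be a profile with $0<|\nu|\le1/12$, and let $b=\int r\dd\nu$. Then the admissible pair $(\nu,\delta_b)$ has exactly one crossing. Its gap is positive before the crossing and negative after it.
\end{theorem}

\paragraph{Discussion and comparison to~\cite{AY}.}
The reversal theorem of~\cite{AY} uses the number of compatible pairs at one end of the budget range and the number of active nodes at the other. Our examples come from a cancellation between these ends. If competition is ignored, moving two radii slightly apart from a common value $r$ changes the matching rate in proportion to $\partial_r^2g(tr)$. For $k\ge2$ we have $g'(0)=g'(\infty)=0$, so this quantity integrates to zero over $r$ at \emph{every} scale $t$. Concentration applied evenly across all radii is therefore neutral, and small departures from it determine the sign of the gap. There is no such cancellation for a volume budget, because $g$ is concave in the volume.

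Upper bounds require finer control of competition than the estimates in~\cite{AY} provide. Those estimates bound the loss of each allocation separately, and the gap can be far smaller than either loss. Lemma~\ref{lem:competition} instead bounds the effect of competition relative to the difference between the allocations. Its proof uses the convexity, in their common radius, of the volume of an intersection of balls.

Our upper bounds count zeros of the limiting gap $\Delta$, and they do not count zeros at a fixed $n$. We leave open whether the bound $O(\rho^{k/2})$ holds without~\eqref{eq:sparse}, and whether Theorem~\ref{thm:single} holds for all $0<|\nu|<1$.

\section{Proof of the repeated reversal theorem}

We first relate the gap to an explicit function of the scale, using three lemmas that are also needed later. We then give a separate construction for each part of Theorem~\ref{thm:repeat}. Throughout, $s=t^k$.

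\subsection{From matching rates to exponential sums}\label{sec:tools}

Consider independent Poisson processes on a flat torus of side $T$. Demand has intensity $s$, and supply, marked by its radius, has intensity $s\dd x\,\nu(\mathrm{d}r)$. We always take $T$ to exceed ten times the largest radius. Let $M$ be the size of a maximum matching, and set $\Psi^T_\nu(s):=\Expect[M]/(sT^k)$.

\begin{lemma}[Large-market limit]\label{lem:limit}
The limit defining $\Phi_\nu(t)$ exists and equals $\lim_{T\to\infty}\Psi_\nu^T(t^k)$. It is continuous in $t$, and it is subadditive and Lipschitz in $\nu$ for the total variation norm. It does not decrease when radii are enlarged or supply is added.
\end{lemma}

The next lemma adapts Lemmas~4 and~3 of~\cite{AY}. It shows that sparse supply faces little competition, and that supply with very large radii is almost entirely matched.

\begin{lemma}\label{lem:bounds}
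\begin{enumerate}
\item For every profile $\nu$,
\[
 0\le\int g(tr)\dd\nu-\Phi_\nu(t)\le\frac12\Big(\kappa t^k\int r^k\dd\nu\Big)^2 .
\]
\item Let $\nu$ be supported on $(0,r]$ and $\nu'$ on $[h,\infty)$. If $\gamma:=|\nu'|+|\nu|(1+2\sqrt k\,r/h)^k<1$, then
\[
 0\le\Phi_\nu(t)+|\nu'|-\Phi_{\nu+\nu'}(t)
 \le\exp\big(-(1-\sqrt\gamma)^2(th/\sqrt k)^k\big).
\]
\end{enumerate}
\end{lemma}

Part (i) verifies Remark~\ref{rmk:example}. With $z=\pi t^2$, it gives
\[
 -1152\,pz^2\le\frac{\Delta(t)}p-\big(-2+4e^{-z}-3e^{-4z}+2e^{-16z}-e^{-36z}\big)\le648\,pz^2 .
\]
At $z=0.02,\,0.12,\,0.4,\,1$, the expression in parentheses rounds to $0.117,\,-0.029,\,0.079,\,-0.583$. For $p\le1/2500$ the errors cannot change these signs.

For a general pair, write
\[
 c:=\nR-\nQ,\qquad\phi(x):=\int(r-x)_+\,c(\mathrm{d}r).
\]
Condition~\eqref{eq:convex} holds if and only if $\phi(0)=0$ and $\phi\ge0$ on $[0,\infty)$. In that case Taylor's formula gives $\int\psi\dd c=\int_0^\infty\psi''\phi\dd x$ for smooth $\psi$ with $\psi(0)=0$. In terms of the volume $v=\kappa x^k$,
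\begin{equation}\label{eq:second}
 \partial_x^2g(tx)=\frac{k^2sv}{x^2}(\theta-sv)e^{-sv}.
\end{equation}
Define the \emph{gap measure} of an admissible pair by $\sigma(\mathrm{d}v):=(\phi(x)/x)\dd v$. Since $\mathrm{d}v=kv\dd x/x$,
\begin{align}
 \int g(tr)\dd c&=ks\,f_\sigma(s),\qquad\text{where }
 f_\sigma(s):=\int(\theta-sv)e^{-sv}\,\sigma(\mathrm{d}v),\label{eq:f}\\
 \int(\kappa r^k)^j\dd c&=j(kj-1)\int v^{j-1}\,\sigma(\mathrm{d}v)\qquad(j\ge1).\label{eq:moments}
\end{align}
Zeros of $f_\sigma$ are always counted with multiplicity. The following lemma transfers a bound on their number to the matching problem.

\begin{lemma}[Competition]\label{lem:competition}
Fix $0<r_-\le r_+<\infty$, $\beta\in(0,1)$ and an integer $N$. Let $\mathcal K$ be a weakly compact set of probability measures on $[0,\kappa r_+^k]$ such that $f_\sigma$ has at most $N$ positive zeros for each $\sigma\in\mathcal K$. Then there is $p_0>0$ with the following property. If an admissible pair is supported in $[r_-,r_+]$, satisfies~\eqref{eq:sparse}, and has normalized gap measure $\sigma/|\sigma|$ in $\mathcal K$, then it has at most $N$ crossings. If it has exactly $N$, then $\Delta$ changes sign at each.
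\end{lemma}

\subsection{Prescribing the crossings}

We use Descartes' rule for exponential sums~\cite{Jam}: the number of real zeros, with multiplicity, is at most the number of sign changes of the coefficients ordered by exponent. Suppose that a nonzero, finitely supported signed measure $c$ on $(0,\infty)$ has $d$ sign changes. As a function of $s$, the integral $\int g(tr)\dd c$ is an exponential sum with at most $d+1$ sign changes, and it vanishes at $s=0$. It therefore has at most $d$ positive zeros.

Consider the $N+1$ vectors $\mathbf g_j=(g(jt_i))_{i=1}^N\in\mathbb R^N$, for $1\le j\le N+1$. They satisfy a nontrivial relation $\sum_jc_j\mathbf g_j=0$. By Descartes' rule, the coefficients of every such relation are nonzero and alternate in sign. In particular, the matrix $\mathbf G=(\mathbf g_1,\ldots,\mathbf g_N)$ is invertible. Normalize so that $\min_j|c_j|=2$ and $c_{N+1}>0$. Since $N$ is odd, $c_1<0$.

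We obtain admissibility by adding one very small and one very large radius. For $\xi\in[-1,1]^N$, put $\xi_{N+1}=0$ and
\[
 H:=\sum_{j=1}^{N+1}j(|c_j|+1),\qquad
 H_\xi:=4H-\sum_{j=1}^{N+1}j(c_j+\xi_j)\in[3H,5H].
\]
For $0<\eps<1/(2N+2)$, define
\[
 c^\xi:=-\frac{4H}\eps\,\delta_\eps+\sum_{j=1}^{N+1}(c_j+\xi_j)\delta_j+\eps H_\xi\,\delta_{1/\eps}.
\]
The corresponding function $\phi$ vanishes at zero and is linear on $[0,\eps]$. On $[\eps,N+1]$ it is at least $H_\xi(1-\eps x)-H\ge H/2$, and beyond $N+1$ it is nonnegative. Its positive slope at zero is minus the total mass of $c^\xi$. Thus, for small $p>0$, the positive and negative parts of $pc^\xi$ form an admissible pair $(\nR,\nQ)$.

The two added atoms contribute $O(\eps^{k-1}+\eps)=O(\eps)$ to $\int g(t_ir)\dd c^\xi$. Lemma~\ref{lem:bounds}(i) gives
\[
 p^{-1}\big(\Delta(t_i)\big)_{i=1}^N=\mathbf G\xi+\mathbf e(\xi),
 \qquad\|\mathbf e(\xi)\|\le C\eps+C_\eps p,
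\]
with constants independent of $\xi$ and $p$. The map $\mathbf e$ is continuous by Lemma~\ref{lem:limit}. Fix a small $\eps$. For all sufficiently small $p$, the map $-\mathbf G^{-1}\mathbf e$ sends $[-1,1]^N$ into itself. Brouwer's theorem provides a fixed point, at which $\Delta(t_i)=0$ for every $i$.

It remains to exclude other crossings. Each $c^\xi$ has exactly $N$ sign changes, so by~\eqref{eq:f} the associated $f_\sigma$ has at most $N$ positive zeros. The normalized gap measure and the ratio $|\nR|/|\nQ|<1$ depend continuously on $\xi\in[-1,1]^N$ and do not depend on $p$. Lemma~\ref{lem:competition} therefore applies to all $\xi$ at once when $p$ is small. This proves part (i).

\subsection{The margin}

Suppose a pair reverses $N$ times with margin $\eta$. The leader at $t_0$ has matching rate at least $\eta$. Matching rates are nondecreasing in $t$, so each change of leader raises the leading rate by at least $\eta$. Hence $(N+1)\eta\le1$.

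For the construction, let $m=(N+1)/2$, $w=1/(m+7)$ and $r_j=\eps^{2j}$. Define
\[
 \nQ:=w\sum_{j=1}^m\delta_{r_j},\qquad
 \nR:=\frac w2\sum_{j=1}^{m-1}\big(\delta_{(2-\eps)r_j}+\delta_{\eps r_j}\big)+\frac w2\,\delta_{2r_m}.
\]
This pair is admissible by Jensen's inequality. Fix $j$ and $z>0$, choose $t$ so that $\kappa(tr_j)^k=z$, and let $\eps\to0$. Radii at most $\eps r_j$ contribute $o(1)$ to either matching rate. In both profiles, the terms with index below $j$ have total mass $(j-1)w$ and radii at least $r_j/\eps$. Since $mw<1$, Lemma~\ref{lem:bounds}(ii) shows that they contribute $(j-1)w+o(1)$ to each rate. Consequently,
\[
 \Delta(t)=\Phi_{(w/2)\delta_{2r_j}}(t)-\Phi_{w\delta_{r_j}}(t)+o(1).
\]
Apply Lemma~\ref{lem:bounds}(i), using $w\le1/8$ and $2^{-k}\le1/4$. For small $\eps$,
\begin{align*}
 \Delta(t)&\ge\frac w2(1-e^{-1})-\frac{w^2}8-w(1-e^{-1/4})-o(1)>\frac w{15}&&\text{if }z=2^{-k},\\
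 \Delta(t)&\le\frac w2-w(1-e^{-1})+\frac{w^2}2+o(1)<-\frac w{15}&&\text{if }z=1.
\end{align*}
As $j$ runs from $1$ to $m$, these choices give $N+1$ increasing scales. Finally, $w/15\ge1/(120m)=1/(60(N+1))$. This completes the proof of Theorem~\ref{thm:repeat}.

\section{Proof of the spread theorem}

For $0<v_-\le v_+$, let $\Sigma(v_-,v_+)$ be the set of nonzero measures that are the sum of a nonnegative multiple of Lebesgue measure on $[0,v_-]$ and a finite nonnegative measure on $[v_-,v_+]$. The probability measures in this set form a weakly compact set. If an admissible pair is supported in $[r_-,r_+]$, then $\phi(x)=(|\nQ|-|\nR|)x$ for $x\le r_-$. Its gap measure therefore lies in $\Sigma(\kappa r_-^k,\kappa r_+^k)$. We prove each part of the theorem by studying $f_\sigma$ and then accounting for competition.

\subsection{Many reversals at a small spread}

The infinite measure $v^{\theta-1}\dd v$ satisfies $f_\sigma(s)=0$ for all $s>0$. Gauss--Laguerre quadrature replaces it by a measure on a short range of volumes, with an error small enough that a perturbation can control the sign.

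\begin{lemma}[Oscillation]\label{lem:oscillation}
For each $N\ge1$, there is a finitely supported measure $\sigma\ge0$ on $[1/(60N),120N]$ with $|\sigma|\le e^{160N}$, and there are points $4/5\le s_0<\cdots<s_N\le1$, such that $(-1)^if_\sigma(s_i)\ge1/2$ for all $i$.
\end{lemma}

Write this measure as $\sum_j\sigma_j\delta_{x_j}$ with $x_1<x_2<\cdots$. Define $r_j$ by $\kappa r_j^k=x_j$, and put $u_j=\sigma_jr_j^2/(k^2x_j)$. For $0<\eps\le r_1/2$, let
\[
 \nR^0:=\eps^3\sum_ju_j\big(\delta_{r_j-\eps}+\delta_{r_j+\eps}\big)+\eps^6\delta_{2r_1},\qquad
 \nQ^0:=2\eps^3\sum_ju_j\delta_{r_j}+2\eps^6\delta_{r_1}.
\]
This pair is admissible whenever $|\nQ^0|\le1$. We have $\sum_ju_j\le e^{CN}$, where $C$ denotes a constant depending only on $k$. Since $g'''$ is bounded, Taylor's formula, \eqref{eq:second} and Lemma~\ref{lem:bounds}(i) show that the gap of $(p\nR^0,p\nQ^0)$ satisfies
\[
 \big|\Delta(t)-p\eps^5sf_\sigma(s)\big|\le(p+p^2)\eps^6e^{CN}\qquad(0<p\le1,\ 0<t\le1).
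\]
Take $\eps=e^{-C_1N}$ with $C_1=C_1(k,\alpha)$ large, and let $t_i=s_i^{1/k}$. Then $(-1)^i\Delta(t_i)\ge p\eps^5/4$ for all $i$ and $p$. Moreover, both masses are at most
\[
 \min\Big\{e^{-N},\ \tfrac12(1-\alpha)(1+2\sqrt k)^{-k}\Big\}.
\]

Now take $p=1$ and add $\alpha\delta_h$ to both profiles, where $h=(C_2N)^{1/k}$. For $C_2=C_2(k,\alpha)$ large, $h$ exceeds all the other radii. Lemma~\ref{lem:bounds}(ii) then applies with $\gamma\le(1+\alpha)/2$, and its error at each $t_i$ is at most $\eps^5/8$. The signs of the gap are preserved, and both matching rates are within $e^{-N}$ of $\alpha$. The spread is at most $2h/r_1=O(N^{2/k})$. When $\alpha=0$ nothing has been added, so every thinning has the same signs. This proves part (i).

\subsection{An upper bound on the number of crossings}

\begin{lemma}[Counting zeros]\label{lem:zeros}
If $\sigma\in\Sigma(v_-,v_+)$, then $f_\sigma$ has at most $C(k)\sqrt{v_+/v_-}$ positive zeros.
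\end{lemma}

Multiplying all radii by a constant does not change the number of crossings. We may thus assume that a pair of spread at most $\rho$ is supported in $[r_-,\rho r_-]$, where $\kappa r_-^k=1$. Apply Lemma~\ref{lem:competition}, taking $\mathcal K$ to be the probability measures in $\Sigma(1,\rho^k)$. Together with Lemma~\ref{lem:zeros}, this gives the bound $C(k)\rho^{k/2}$ in part (ii).

\subsection{The threshold for uniqueness}

Let $\sigma\in\Sigma(1,\Lambda)$. Lebesgue measure on $[0,1]$ contributes to $f_\sigma$ the function
\begin{equation}\label{eq:A}
 A(s):=\int_0^1(\theta-sv)e^{-sv}\dd v=e^{-s}\Big(1-\frac{E(s)}k\Big),
\end{equation}
which is positive for $s<z_k$ and negative for $s>z_k$. Fix $s\in(\theta/\Lambda,z_k)$, and define
\[
 \lambda:=-\frac{A'(s)}{A(s)}=1+\frac{E'(s)}{k-E(s)},\qquad
 q(v):=(\lambda-v)(\theta-sv)-v .
\]
The quadratic $q$ is strictly convex, and direct calculation gives
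\begin{gather}
 f_\sigma'(s)+\lambda f_\sigma(s)=\int q(v)e^{-sv}\,\sigma(\mathrm{d}v),
 \qquad\int_0^1q(v)e^{-sv}\dd v=0,\label{eq:q1}\\
 q(\Lambda)=(s\Lambda-\theta)\left[\Lambda-1-\frac{E'(s)}{k-E(s)}-\frac1{s-\theta/\Lambda}\right].\label{eq:q2}
\end{gather}

Suppose first that $\Lambda<\Lambda_k$. Then $q(\Lambda)<0$ by~\eqref{eq:W} and~\eqref{eq:q2}. By~\eqref{eq:q1}, $q$ is also negative somewhere in $(0,1)$, so convexity gives $q<0$ on $[1,\Lambda]$. If $f_\sigma(s)=0$, then $\sigma$ has mass on $[1,\Lambda]$, because $A(s)>0$. Equation~\eqref{eq:q1} now gives $f_\sigma'(s)<0$.

A zero with $s\le\theta/\Lambda$ forces $\sigma$ to be a multiple of $\delta_\Lambda$. A zero with $s\ge z_k$ forces it to be a multiple of Lebesgue measure on $[0,1]$. The derivative at the zero is negative in these cases too. Hence $f_\sigma$ has at most one positive zero, and it is simple. Lemma~\ref{lem:competition} with $N=1$ completes part (ii).

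For part (iii), choose $\Lambda\in(\Lambda_k,\rho^k)$, and let $z$ attain the minimum in~\eqref{eq:W}. Let $\sigma$ be Lebesgue measure on $[0,1]$ plus $w\delta_\Lambda$, where $w>0$ is chosen so that $f_\sigma(z)=0$. Equations~\eqref{eq:q1} and~\eqref{eq:q2} give $f_\sigma'(z)>0$. Since $f_\sigma$ is positive near zero and negative beyond $z_k$, it takes the signs $+,-,+,-$ at four increasing points.

Let $\kappa r_1^k=1$, $\kappa r_2^k=\Lambda$ and $u=wr_2^2/(k\Lambda)$. Define
\[
 \nR:=p\big[\eps\,\delta_{(1+\eps)r_1}+u(\delta_{r_2-\eps}+\delta_{r_2+\eps})\big],\qquad
 \nQ:=p\big[\eps(1+\eps)\delta_{r_1}+2u\,\delta_{r_2}\big].
\]
For small $\eps$ and $p$, this pair is admissible and has spread at most $\rho$. At the four points, Taylor's formula and Lemma~\ref{lem:bounds}(i) give
\[
 \Delta(t)=p\eps^2\big(ksf_\sigma(s)+O(\eps)\big)+O(p^2).
\]
Once a small $\eps$ is fixed, the signs alternate for all sufficiently small $p$. This proves part (iii). The bounds on $\rho_2$ are checked in Appendix~\ref{app:plane}, which completes the proof of Theorem~\ref{thm:spread}.

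\section{Proof of the single crossing theorem}

We show that whenever the two allocations tie, the uniform one gains more from an increase in the budget. On the torus, define
\[
 D_\nu^T(s):=\Psi_\nu^T(s)-s\,\frac{\mathrm{d}}{\mathrm{d}s}\Psi_\nu^T(s).
\]
This measures how far the matching rate falls short of growing in proportion to $s$.

\begin{lemma}[Saturation]\label{lem:saturation}
If $0<|\nu|\le1/12$, then $D_\nu^T(s)\ge2.1\,\Psi_\nu^T(s)^2$ for all $s>0$. If $s\kappa b^k\le1/2$, then $D_{\delta_b}^T(s)\le2\,\Psi_{\delta_b}^T(s)^2$.
\end{lemma}

The pair $(\nu,\delta_b)$ is admissible by Jensen's inequality, so it has a crossing. Put $V=s\kappa b^k$. Lemma~\ref{lem:bounds}(i) gives $\Phi_{\delta_b}\ge V-V^2$, which equals $1/4$ at $V=1/2$. Since $\Phi_\nu\le1/12$ and $\Phi_{\delta_b}$ is nondecreasing, every crossing has $V<1/2$ and $\Phi_{\delta_b}>0$.

In the range $V\le1/2$, the difference $F_T=\Psi_\nu^T-\Psi_{\delta_b}^T$ satisfies
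\[
 sF_T'=F_T-D_\nu^T+D_{\delta_b}^T\le F_T-2.1(\Psi_\nu^T)^2+2(\Psi_{\delta_b}^T)^2 .
\]
Integrate and let $T\to\infty$. By bounded convergence, for scales $t_1<t_2$ in this range,
\[
 \Delta(t_2)-\Delta(t_1)\le k\int_{t_1}^{t_2}\big[\Delta(t)-2.1\,\Phi_\nu(t)^2+2\,\Phi_{\delta_b}(t)^2\big]\frac{\mathrm{d}t}t .
\]
The expression in brackets is continuous, and at a crossing it equals $-0.1\,\Phi_{\delta_b}^2<0$. Thus $\Delta$ is strictly decreasing near every crossing. After one crossing it is negative, and a first return to zero would contradict this monotonicity. This proves Theorem~\ref{thm:single}.

\appendix

\section{Supplemental proofs for the repeated reversal theorem}

\subsection{Proof of Lemma~\ref{lem:limit}}

Dilating space by $t$ turns intensity $t^k$ and radii $r$ into intensity one and radii $tr$. It therefore suffices to prove convergence for $t=1$. Let $L$ bound the radii, and let $m(\ell)$ be the expected matching size of the Poisson model in a cube of side $\ell$.

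Divide a cube or torus of side $T$ into cells of side $\ell$ and a remainder. Delete the supply in the remainder and the supply within distance $L$ of a cell boundary. No edge then leaves a cell, and each deletion changes $M$ by at most one. The expected matching size per unit volume thus differs from $m(\ell)/\ell^k$ by $O(L/\ell+\ell/T)$. Letting $T\to\infty$ and then $\ell\to\infty$ shows that the cube and the torus have a common limit.

Now take a cube of volume $n$, and include inactive supply as points of radius zero. Replacing both Poisson counts by $n$ changes $\Expect[M]$ by $O(\sqrt n)$. The result is the finite model with independent radii drawn from $\nu+(1-|\nu|)\delta_0$. After sorting, these radii differ from the sorted entries of $\R_n$ by $o(n)$ in expected $\ell^1$ norm. The bound
\[
 |\mu_n(\mathbf x)-\mu_n(\mathbf y)|\le\kappa\sum_i|x_i^k-y_i^k|
\]
from~\cite[Appendix~A.1]{AY} gives the claimed limit and its continuity in $t$. The other properties follow by coupling the Poisson processes. Indeed, $M$ is monotone in the edge set, is subadditive in the supply set, and changes by at most one when a node is added.

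\subsection{Proof of Lemma~\ref{lem:bounds}}

Work on the torus. Let each non-isolated supply node select a neighbor, and keep one selection at each selected demand. If $N^+$ counts the non-isolated supply nodes, this gives
\[
 N^+-\sum_{\text{demands }y}\binom{\deg y}2\le M\le N^+ .
\]
We have $\Expect[N^+]=sT^k\int g(tr)\dd\nu$, and the degree of a demand is Poisson with mean $s\kappa\int r^k\dd\nu$. Taking expectations proves (i).

The first inequality in (ii) holds because each added node gives at most one match. For the second, let $T$ be a multiple of $\ell=h/\sqrt k$, and divide the torus into cells of side $\ell$. Take a maximum matching of the $\nu$-supply, and then match the $\nu'$-supply to unused demand in its own cell.

For a given cell, let $Y$ count its demand. Let $X$ count its $\nu'$-supply together with the $\nu$-supply in the concentric cube of side $\ell+2r$. At most $(X-Y)_+$ of its $\nu'$-nodes remain unmatched. The variables $Y$ and $X$ are independent and Poisson, with means $w=s\ell^k$ and $\gamma w$. Therefore
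\[
 \Expect(X-Y)_+\le\Expect\big[X\mathbf 1_{\{X>Y\}}\big]=\gamma w\,\Prob(X\ge Y)
 \le w\,\Expect\big[\gamma^{(Y-X)/2}\big]=we^{-(1-\sqrt\gamma)^2w}.
\]
Summing over cells and dividing by $sT^k$ proves (ii).

\subsection{Proof of Lemma~\ref{lem:competition}}

Write $p=|\nQ|$. Constants denoted by $C$ depend only on $k,r_-,r_+$ and $\beta$.

\paragraph{Large scales.}
Choose $t_*$ with $g(t_*r_-)>\beta$. For small $p$ and all $t\ge t_*$, monotonicity and Lemma~\ref{lem:bounds}(i) give
\[
 \Phi_{\nQ}(t)\ge\Phi_{p\delta_{r_-}}(t_*)\ge p\,g(t_*r_-)-Cp^2>\beta p\ge\Phi_{\nR}(t).
\]
All crossings therefore satisfy $s<S/2$, where $S:=2t_*^k$.

\paragraph{An expansion of the gap.}
Call a node \emph{essential} if every maximum matching covers it. A new supply node increases $M$ exactly when it reaches an inessential demand. Put $\nu_u=\nQ+uc$ for $0\le u\le1$, so that $|\nu_u|\le p$. Differentiating in the supply intensity gives
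\begin{equation}\label{eq:interpolate}
 \Psi_{\nR}^T(s)-\Psi_{\nQ}^T(s)=\int_0^1\!\!\int H_u(s,r)\,c(\mathrm{d}r)\dd u,
\end{equation}
where $H_u(s,r)$ is the probability, under $\nu_u$, that the ball $B_r=B(0,r)$ contains an inessential demand.

Insert additional demands at $x_1,\ldots,x_j$, and let $e_j(x;s)$ be the probability that at least one of them is essential. We suppress its dependence on $u$ and $T$. Inclusion--exclusion and the Mecke equation give the absolutely convergent expansion
\begin{align}
 H_u(s,r)&=\sum_{j\ge1}\frac{(-1)^{j-1}s^j}{j!}\int_{B_r^j}\big(1-e_j(x;s)\big)\dd x\notag\\
 &=1-e^{-s\kappa r^k}+\sum_{j\ge1}\frac{(-s)^j}{j!}\int_{B_r^j}e_j(x;s)\dd x .\label{eq:expand}
\end{align}

\paragraph{Analytic continuation.}
We claim that, for small $p$ and $x_1,\ldots,x_j\in B_{2r_+}$, the function $e_j$ extends analytically in $s$, with
\begin{equation}\label{eq:ej}
 |e_j(x;s)|\le Cp\qquad(s\in\mathbb C,\ |s|<S),
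\end{equation}
uniformly in $j,x,u$ and $T$.

Call a set of supply locations \emph{linked} if, together with the origin, it is connected by steps of length at most $3r_+$. Let $U$ be the union of the balls of radius $3r_+$ around these locations and the origin. Exactly one subset of the supply process is linked and has no other supply in $U$. That subset and the demand in $U$ determine the graph components of $x_1,\ldots,x_j$. If the subset is empty, all the $x_i$ are isolated and hence inessential. The Mecke equation therefore gives
\[
 e_j(x;s)=\sum_{m\ge1}\frac{s^m}{m!}\int_{\text{linked}}e^{-s(1+|\nu_u|)\Vol(U)}
 \sum_{l\ge0}\frac{s^l}{l!}\int_{U^l}\mathbf 1_{\{\text{some }x_i\text{ is essential}\}} .
\]
The outer integral runs over $m$ supply locations and their radii, with measure $(\mathrm{d}y\,\nu_u(\mathrm{d}r))^m$. The inner integral runs over $l$ demand locations.

Each term in the sum over $m$ is entire in $s$. With $w=\kappa(3r_+)^k$, we have $\Vol(U)\le(m+1)w$. By Cayley's formula, the linked $m$-tuples have volume at most $(m+1)^{m-1}w^m\le m!\,(ew)^m$. For $|s|<S$, the $m$th term thus has modulus at most $(eSpw)^me^{3S(m+1)w}$. Summing this geometric series proves~\eqref{eq:ej}.

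\paragraph{A relative error bound.}
Translation invariance gives
\[
 \int_{B_r^j}e_j(x;s)\dd x=\int e_j(0,y_2,\ldots,y_j;s)\,I_r(y)\dd y,
 \qquad I_r(y):=\Vol\{x:d_y(x)\le r\},
\]
where $y_1=0$, each $y_i$ lies in $B_{2r_+}$, and $d_y(x)=\max_i\|x+y_i\|_2$. The function $d_y$ is convex, and its gradient has norm one almost everywhere. By the coarea formula, $I_r(y)$ is the integral over $r'\in[0,r]$ of the area of $\{d_y=r'\}$. For $r'>\min d_y$ these level sets bound nested convex bodies, so their areas are nondecreasing. Hence $I_r(y)$ is convex in $r$, and $I_0(y)=0$.

By~\eqref{eq:convex}, the function $y\mapsto\int I_r(y)\,c(\mathrm{d}r)$ is nonnegative. Its integral over $y$ is $\int(\kappa r^k)^j\dd c$, which is at most $kj^2(\kappa r_+^k)^{j-1}|\sigma|$ by~\eqref{eq:moments}. Combining~\eqref{eq:f} with~\eqref{eq:interpolate}--\eqref{eq:ej}, we find that $\Psi_{\nR}^T-\Psi_{\nQ}^T$ extends analytically to $|s|<S$, with
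\[
 \big|\Psi_{\nR}^T(s)-\Psi_{\nQ}^T(s)-ksf_\sigma(s)\big|
 \le Cp\,|\sigma|\sum_{j\ge1}\frac{|s|^j}{j!}\,j^2(\kappa r_+^k)^{j-1}\le Cp\,|s|\,|\sigma| .
\]
Let $T\to\infty$. By Vitali's theorem, $F(s):=\Delta(s^{1/k})/(ks|\sigma|)$ extends analytically to the same disk, where
\[
 \big|F(s)-f_{\sigma/|\sigma|}(s)\big|\le Cp .
\]

Suppose that, along a sequence of pairs with $p\to0$, the function $F$ has more than $N$ zeros in $(0,S/2]$, counted with multiplicity. Along a subsequence, the normalized gap measures converge to some $\bar\sigma\in\mathcal K$, and $F\to f_{\bar\sigma}$ locally uniformly. Since $f_{\bar\sigma}(0)=\theta\ne0$, Hurwitz's theorem gives more than $N$ zeros of $f_{\bar\sigma}$ in $(0,S/2]$. This is a contradiction. Thus $F$ has at most $N$ zeros there when $p$ is small. If $N$ of them are distinct, all are simple, which proves the last assertion.

\section{Supplemental proofs for the spread theorem}

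\subsection{Proof of Lemma~\ref{lem:oscillation}}

Let $m=30N$. Let $x_j$ and $w_j>0$ be the nodes and weights of the $m$-point Gauss quadrature for the density $x^{\theta-1}e^{-x}/\Gamma(\theta)$; see~\cite[Sections~3.4 and~5.1]{Sze}. This density has moments $(\theta)_i=\theta(\theta+1)\cdots(\theta+i-1)\le i!$. The quadrature satisfies
\begin{equation}\label{eq:gauss}
 0\le\sum_jw_jx_j^i\le(\theta)_i,\qquad\text{with equality on the right for }i<2m .
\end{equation}
For $i\ge2m$, the inequality holds because the Hermite interpolant of $x^i$ at the doubled nodes lies below $x^i$ on $[0,\infty)$.

The nodes are the zeros of the Laguerre polynomial of degree $m$ and parameter $\theta-1$. Its two lowest coefficients give $\sum_j1/x_j=m/\theta$, so $x_j\ge1/(2m)$. The nodes are also the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $2i+\theta$, for $0\le i<m$, and off-diagonal entries $\sqrt{i(i+\theta-1)}$, for $1\le i<m$. Its row sums give $x_j\le4m$.

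Set $L_l(s)=\sum_jw_jx_j^le^{(1-s)x_j}$. Expanding around $s=1$ and using~\eqref{eq:gauss}, we obtain
\[
 |L_0(s)-s^{-\theta}|\le\sum_{i\ge2m}2^{-i}=2\cdot4^{-m}\qquad(s\in\mathbb C,\ |s-1|\le1/2).
\]
Cauchy's estimate on circles of radius $1/4$ gives $|L_l(s)-(\theta)_ls^{-\theta-l}|\le2\,l!\,4^{l-m}$ for $s\in[4/5,1]$. On this interval it follows that, for every $l\ge0$,
\begin{equation}\label{eq:monomial}
 \big|\theta L_l(s)-sL_{l+1}(s)+l(\theta)_ls^{-\theta-l}\big|\le10\,(l+1)!\,4^{l-m}.
\end{equation}

Let $\mathcal T_N$ be the Chebyshev polynomial of the first kind, and write $y\mathcal T_N(8y-9)=\sum_{l=1}^{N+1}a_ly^l$. The three-term recurrence gives $\sum_l|a_l|\le35^N$. Define
\[
 P(x):=-\sum_{l=1}^{N+1}\frac{a_lx^l}{l(\theta)_l},\qquad
 K:=8\cdot140^Ne^m,\qquad
 \sigma:=\sum_jw_je^{x_j}\big(K+P(x_j)\big)\delta_{x_j}.
\]
Since $l(\theta)_l\ge l!/2$ and $m^l/l!\le e^m$, we have $|P|\le K$ on $[0,4m]$. Thus $\sigma\ge0$ and $|\sigma|\le2Ke^{4m}\le e^{160N}$. By~\eqref{eq:monomial}, for $s\in[4/5,1]$,
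\[
 \big|f_\sigma(s)-s^{-\theta-1}\mathcal T_N(8/s-9)\big|
 \le80\cdot140^N4^{-m}(e^m+N+2)\le160\big(140(e/4)^{30}\big)^N<\frac12 .
\]
At $s_i=8/(9+\cos(i\pi/N))$ the Chebyshev polynomial equals $(-1)^i$, and $s_i^{-\theta-1}\ge1$. This proves the lemma.

\subsection{Proof of Lemma~\ref{lem:zeros}}

Write $f=f_\sigma$ and $L_j(s)=\int v^je^{-sv}\dd\sigma>0$. Differentiation gives
\begin{equation}\label{eq:derivative}
 (-1)^jf^{(j)}(s)=(\theta+j)L_j(s)-sL_{j+1}(s).
\end{equation}
If $f$ has $Z\ge1$ zeros in $(0,S]$, then Rolle's theorem gives a zero of $f^{(Z-1)}$ there. Since $L_{j+1}\le v_+L_j$, it follows that $Z\le Sv_++1$.

We claim that the number $Z$ of zeros in $[S,3S/2]$ satisfies
\begin{equation}\label{eq:window}
 Z\le\frac{C}{Sv_-},
\end{equation}
where $C$ depends only on $k$. Summing over consecutive intervals then bounds the total number of positive zeros by $Sv_++1+3C/(Sv_-)$. The choice $S=(v_-v_+)^{-1/2}$ proves the lemma.

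To prove~\eqref{eq:window}, rescale $v$ so that $S=1$. If no constant works, there is a sequence of measures along which $Zv_-\to\infty$. By~\eqref{eq:A} and $z_k>\theta$, we have $f(s)<0$ for $s>z_k/v_-$. Hence $v_-\le z_k$ along the sequence, and $Z\to\infty$. We show that $\sigma$ must imitate the measure $v^{\theta-1}\dd v$ more closely than its constant density on $[0,v_-)$ allows.

\paragraph{Many zeros determine the Laplace transform.}
Let $d=\lfloor(Z-1)/2\rfloor$, and let $s_*$ be the $(d+1)$st zero in $[1,3/2]$. Normalize $\sigma$ so that $L_0(s_*)=s_*^{-\theta}$. For each $j\le d$, the derivative $f^{(j)}$ vanishes somewhere in $[1,s_*]$. At that point, \eqref{eq:derivative} gives $L_{j+1}/L_j\le j+1$. This ratio is nonincreasing in $s$ by the Cauchy--Schwarz inequality. Therefore $L_j(s)\le j!$ for all $s\ge s_*$ and $j\le d+1$.

On $I=[s_*,s_*+1/2]\subset[1,2]$, it follows that $|f^{(d)}|\le2(d+1)!$. This interval contains at least $d$ zeros of $f$, so the remainder formula for polynomial interpolation gives $|f|\le2(d+1)2^{-d}$ on $I$. Integrating $(s^\theta L_0)'=s^{\theta-1}f$ yields
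\begin{equation}\label{eq:laplace}
 \left|\int e^{-sv}\dd\sigma-\int_0^\infty e^{-sv}\frac{v^{\theta-1}}{\Gamma(\theta)}\dd v\right|
 =|L_0(s)-s^{-\theta}|\le(d+1)2^{-d}\qquad(s\in I).
\end{equation}

\paragraph{A separating test function.}
Let $J(u)=(\sin\sqrt u/\sqrt u)^6$. Since $u^{\theta-1}$ is strictly decreasing, the density proportional to $J(u)u^{\theta-1}$ has a smaller mean than the density proportional to $J(u)$. Both means are finite. Fix $B$ strictly between them, and put $\tau(u)=(u-B)J(u)$. Then
\begin{equation}\label{eq:tau}
 \int_0^\infty\tau(u)u^{\theta-1}\dd u<0<\int_0^\infty\tau(u)\dd u .
\end{equation}

Let $l=\lfloor d/20\rfloor$, and let $\mathcal U_{l-1}$ be the Chebyshev polynomial of the second kind. Define
\[
 y:=e^{-v/(6l)},\qquad X:=l^2(1-y),\qquad
 \chi(v):=e^{-s_*v}(X-B)\left(\frac{\mathcal U_{l-1}(\sqrt y)}l\right)^6 .
\]
The factor multiplying $e^{-s_*v}$ is a polynomial in $y$ of degree at most $3l$. Thus $\chi$ is a linear combination of exponentials $e^{-sv}$ with $s\in I$. By the Chebyshev recurrence, its coefficients have absolute sum at most $(2+B)3^{6l}\le(2+B)2^{d/2}$. Hence~\eqref{eq:laplace} gives
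\begin{equation}\label{eq:test}
 \left|\int\chi\dd\sigma-\int_0^\infty\chi(v)\frac{v^{\theta-1}}{\Gamma(\theta)}\dd v\right|\le(2+B)(d+1)2^{-d/2}.
\end{equation}

Write $y=\cos^2\omega$ with $0\le\omega<\pi/2$. Then $X=l^2\sin^2\omega$ and $\mathcal U_{l-1}(\sqrt y)=\sin(l\omega)/\sin\omega$. It follows that $|\chi(v)|\le Ce^{-v}(1+X)^{-2}$, and that $\chi(6u/l)\to\tau(u)$ for each $u>0$. With $v=6u/l$, we have $X\ge u/2$ when $u\le l^2$, and $v\ge6\sqrt u$ otherwise. Therefore $|\chi(6u/l)|\le C(1+u)^{-2}$.

Since $lv_-\to\infty$, dominated convergence and~\eqref{eq:tau} show that, far along the sequence,
\[
 \int_0^\infty\chi(v)v^{\theta-1}\dd v\le-c_0\,l^{-\theta},\qquad\int_0^{v_-}\chi(v)\dd v>0,
\]
for a constant $c_0>0$. Also, $\chi\ge0$ on $[v_-,\infty)$, because there $X\ge l^2(1-e^{-v_-/(6l)})\to\infty$. The form of $\sigma$ now gives $\int\chi\dd\sigma\ge0$. The left side of~\eqref{eq:test} is thus at least a constant multiple of $d^{-\theta}$, whereas the right side decays exponentially. This contradiction proves~\eqref{eq:window}.

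\subsection{The threshold in the plane}\label{app:plane}

Let $k=2$ and $\zeta=(\sqrt{33}-3)/2$. For $0<z<z_2$, the power series of $E$ gives
\[
 \frac{E'(z)}{2-E(z)}\ge\frac{1/2+z/3}{1-z/2-z^2/6}=\frac1{\zeta-z}-\frac1{z+\zeta+3},
\]
and in particular $z<\zeta$. Take $\Lambda=4$ in~\eqref{eq:W}. For $z\le1/2$, the expression being minimized is at least $1/2+8/3>3$. For $z\ge1/2$, it is at least
\[
 \frac4{\zeta-1/8}-\frac1{\zeta+7/2}>3.001 .
\]
Thus $W(4)>3$. For $\Lambda=4.2$, the choice $z=0.7$ gives $W(4.2)<1.465+1.722<3.2$. Therefore $4<\Lambda_2<4.2$, and so $2<\rho_2<2.05$.

\section{Supplemental proof for the single crossing theorem}

\subsection{Proof of Lemma~\ref{lem:saturation}}

Write $\Psi=\Psi_\nu^T(s)$ and $D=D_\nu^T(s)$. Deleting a node lowers $M$ exactly when the node is essential. Differentiation in the intensity and the Mecke equation show that $s\frac{\mathrm{d}}{\mathrm{d}s}\Expect[M]$ is the expected number of essential nodes. Hence
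\[
 sT^kD=\Expect\big[2M-\#\{\text{essential nodes}\}\big].
\]
The quantity in brackets is the number of inessential nodes covered by any given maximum matching.

By K\H{o}nig's theorem, a node is essential exactly when it lies in some minimum vertex cover. Each minimum cover consists of one endpoint of every edge of a maximum matching. In particular, each matching edge has an essential endpoint. Moreover, a node with an inessential neighbor lies in every minimum cover, so it is matched, and its partner is inessential.

\paragraph{The uniform allocation.}
Let $\nu=\delta_b$ and $V=s\kappa b^k\le1/2$. The expected number of isolated edges is $sT^kVe^{-2V}$. Such an edge belongs to every maximum matching, so both of its endpoints are essential. Thus $D\le\Psi-Ve^{-2V}$. Since $\Psi\le V$ and $xe^{-2x}$ increases on $[0,1/2]$,
\[
 D\le\Psi(1-e^{-2\Psi})\le2\Psi^2 .
\]

\paragraph{The concentrated allocation.}
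Fix a measurable rule for choosing a maximum matching. Suppose that the matching chosen after deleting supply $i$ leaves two neighbors of $i$ unmatched. Matching $i$ to one of them gives a maximum matching of the whole graph that misses the other. Then $i$ has an inessential neighbor, so its partner in any maximum matching is inessential. By the Mecke equation,
\[
 D\ge\int P_r\,\nu(\mathrm{d}r),
\]
where $P_r$ is the probability that a ball of radius $r$, with an independent uniform center, contains at least two unmatched demands.

Put $u=\min\{s\kappa r^k,1\}$, and consider the concentric ball of volume $u/s$. It contains at least two demands with probability
\[
 1-(1+u)e^{-u}=u^2\int_0^1xe^{-ux}\dd x\ge(1-2/e)u^2 .
\]
The expected number of matched demands in it is $u\Psi$. Hence $P_r\ge(1-2/e)u^2-u\Psi$.

Let $\bar u=\int u\dd\nu$. Counting non-isolated supply gives $\Psi\le\bar u$. The Cauchy--Schwarz inequality and $|\nu|\le1/12$ now yield
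\[
 D\ge(1-2/e)\frac{\bar u^2}{|\nu|}-\bar u\Psi\ge\big(12(1-2/e)-1\big)\bar u^2\ge2.1\,\Psi^2 ,
\]
as required.

\end{document}
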